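# A SHORT PROOF OF THE CHAN–DENG–LAI VARIANCE BOUND FOR SEQUENTIAL IMPORTANCE SAMPLING AND RESAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Deng and Lai bounded the variance of a rare-event estimate obtained from $m$ sample paths of length $n$, with a fixed initial state and multinomial resampling between stages. They assumed that the conditional probabilities of the event lie between $c$ and $\kappa c$ times the approximations that guide the simulation. Under the same assumption, we prove their theorem by computing the conditional mean and variance of a single sample average. The proof gives the smaller relative variance bound $\{1+(\kappa-1)^2/(4\kappa m)\}^n-1$, which an example attains for every $m$, $n$ and $\kappa$. We also give a short proof of their variance bound for truncated heavy-tailed random walks, under either of their two integral conditions.

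*Keywords:* Rare-event simulation; sequential Monte Carlo; relative variance; Kantorovich inequality

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60G42, 60G50

## 1. Introduction

Sequential importance sampling with resampling (SISR) estimates the probability $\alpha$ of a rare event $A$ by growing $m$ sample paths together and replicating the promising ones. Suppose that $A$ is determined by $\mathbf Y_n=(Y_1,\dots,Y_n)$. An unbiased estimate $\hat\alpha$ is called *$C_n$-efficient* if, for each $\epsilon>0$, some $m=O(C_n)$ gives $\mathrm{Var}(\hat\alpha)\le\epsilon\alpha^2$.

If the functions $h_k(\mathbf y_k)=P(A\mid\mathbf Y_k=\mathbf y_k)$ were known, Doob's $h$-transform would give an estimate with no variance. Chan, Deng and Lai [5] studied an SISR estimate that needs only approximations $g_k$ satisfying

$$c\,g_k(\mathbf Y_k)\le h_k(\mathbf Y_k)\le c'g_k(\mathbf Y_k)\quad\text{a.s.},\qquad 0\le k\le n. \tag{1.1}$$

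The positive constants $c$, $c'$ and $\kappa=c'/c$ may depend on $n$. Their main general result [5, Theorem 1] is that this estimate is unbiased and satisfies

$$m\,\mathrm{Var}(\hat\alpha)\le n(\kappa^4+\kappa^6)(1+\kappa^2/m)^{n-2}\alpha^2, \tag{1.2}$$

so that it is $n\kappa^6$-efficient. (The square printed inside the variance in (2.12) of [5] is a misprint.)

The proof in [5] splits the error into $(2n-1)m$ sampling and resampling terms. It controls their correlations by a result of Chan and Lai [6], and then bounds the second moment of a product of average weights by a recursion over pairs of paths. Related bounds were obtained by Cérou, Del Moral and Guyader [4], who expanded over the coalescences of two ancestral lines, and by Whiteley, Lee and Heine [12], who used a martingale decomposition.

In this paper we show that the conditional second moment of one martingale grows by at most a fixed factor at each stage, and that this observation is the whole proof. The martingale is the standard one of Del Moral [7]. Each stage multiplies it by an average of $m$ conditionally i.i.d. variables with mean 1, and (1.1) bounds the variance of these variables directly. No estimate of the weights or of their products is needed.

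Section 2 contains the proof, which gives (1.2) and improves $n\kappa^6$-efficiency to $n\kappa$-efficiency. In Section 3 the same martingale gives Theorem 2 of [5], on truncated heavy-tailed random walks. The remaining results of [5] are not reproved here. Section 4 shows that the bound of Section 2 is attained and compares the argument with earlier ones.

## 2. The variance of SISR with an approximate $h$-transform

We first describe SISR for arbitrary conditional densities $q_k(\cdot\mid\mathbf y_{k-1})$, taken with respect to a measure $\nu$, and arbitrary weights $w_k(\mathbf y_k)\ge0$. At stage $k$ there are $m$ paths $\mathbf Y_k^{(1)},\dots,\mathbf Y_k^{(m)}$. For a function $u_k$ of such a path, write

$$\bar u_k=m^{-1}\sum_{j=1}^m u_k(\mathbf Y_k^{(j)}).$$

As in [5, Theorem 1], all paths start at stage 0 from a fixed state. At stage $k\ge1$, the following steps are carried out independently for $j=1,\dots,m$.

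1. **Resampling.** Choose an index $i$ with probability $w_{k-1}(\mathbf Y_{k-1}^{(i)})/(m\bar w_{k-1})$. If $\bar w_{k-1}=0$, which can occur only in Section 3, choose $i$ uniformly.
2. **Importance sampling.** Form $\mathbf Y_k^{(j)}$ by appending to $\mathbf Y_{k-1}^{(i)}$ a draw from $q_k(\cdot\mid\mathbf Y_{k-1}^{(i)})$.

These are the paths denoted by $\tilde{\mathbf Y}_k^{(j)}$ in [5]. Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ stages, and let $E^*$ and $\mathrm{Var}^*$ refer to the simulation.

**Lemma 1.** *Suppose that the nonnegative functions $r_{k-1}$ and $r_k$ satisfy*

$$w_{k-1}(\mathbf y)\int r_k(\mathbf y,z)\,q_k(z\mid\mathbf y)\,d\nu(z)=r_{k-1}(\mathbf y). \tag{2.1}$$

*Given $\mathcal F_{k-1}$, the variables $r_k(\mathbf Y_k^{(j)})$, $1\le j\le m$, are i.i.d., and their mean $\mu_k$ satisfies $\bar w_{k-1}\mu_k=\bar r_{k-1}$.*

*Proof.* They are conditionally i.i.d. by construction. Put $\mathbf y=\mathbf Y_{k-1}^{(i)}$ in (2.1) and average over $i$. By steps 1 and 2, the left-hand side becomes $\bar w_{k-1}\mu_k$. ∎

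We now specify the procedure of [5]. Let $p_k(\cdot\mid\mathbf y_{k-1})$ be the conditional density of $Y_k$, and let $A=\{\mathbf Y_n\in\Gamma\}$ have probability $\alpha>0$. Then

$$h_n=\mathbf I_\Gamma,\qquad h_{k-1}(\mathbf y)=\int h_k(\mathbf y,z)\,p_k(z\mid\mathbf y)\,d\nu(z),\qquad h_0=\alpha. \tag{2.2}$$

Given nonnegative functions $g_k$ satisfying (1.1), take

$$q_k(z\mid\mathbf y)=\frac{p_k(z\mid\mathbf y)\,g_k(\mathbf y,z)}{w_{k-1}(\mathbf y)\,g_{k-1}(\mathbf y)},\qquad 1\le k\le n, \tag{2.3}$$

where the weight $w_{k-1}(\mathbf y)$ is the number that makes (2.3) integrate to 1. The estimate is

$$\hat\alpha=g_0\,\bar w_0\cdots\bar w_{n-1}\;\frac1m\sum_{j=1}^m\frac{\mathbf I_\Gamma(\mathbf Y_n^{(j)})}{g_n(\mathbf Y_n^{(j)})}. \tag{2.4}$$

The convention $w_0=1$ of [5] is the special case $g_0=Eg_1(\mathbf Y_1)$.

These quantities are well defined. By (1.1) and (2.2), $0<w_{k-1}<\infty$ at almost every path with $g_{k-1}>0$. Moreover, $g_0>0$, and (2.3) produces only paths with $g_k>0$. Null sets can be ignored because the law of each $\mathbf Y_k^{(j)}$ is absolutely continuous with respect to that of $\mathbf Y_k$.

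**Theorem 1.** *Assume (1.1) and let $\rho=(\kappa-1)^2/(4\kappa)$. For all $m,n\ge1$, the estimate (2.4) is unbiased and*

$$\mathrm{Var}^*(\hat\alpha)\le\{(1+\rho/m)^n-1\}\,\alpha^2. \tag{2.5}$$

*In particular, (1.2) holds and $\hat\alpha$ is $n\kappa$-efficient.*

*Proof.* Let $r_k=h_k/g_k$, which lies in $[c,c']$ on the simulated paths, and put

$$L_k=g_0\,\bar w_0\cdots\bar w_{k-1}\,\bar r_k,\qquad\text{so that } L_0=\alpha\text{ and }L_n=\hat\alpha.$$

Equations (2.2) and (2.3) give (2.1). By Lemma 1,

$$L_k=L_{k-1}\,\bar r_k/\mu_k, \tag{2.6}$$

where, given $\mathcal F_{k-1}$, $\bar r_k$ is an average of $m$ i.i.d. variables with values in $[c,c']$ and mean $\mu_k$.

Any variable $R\in[c,c']$ with mean $\mu$ satisfies Kantorovich's inequality

$$ER^2\le(c+c')\mu-cc'\le\frac{(c+c')^2}{4cc'}\,\mu^2=(1+\rho)\mu^2. \tag{2.7}$$

The first step follows from $(R-c)(c'-R)\ge0$, and the second from $\{(c+c')\mu-2cc'\}^2\ge0$. Thus $\bar r_k/\mu_k$ has conditional mean 1 and conditional variance at most $\rho/m$. By (2.6),

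$$E^*(L_k\mid\mathcal F_{k-1})=L_{k-1},\qquad E^*(L_k^2\mid\mathcal F_{k-1})\le(1+\rho/m)L_{k-1}^2. \tag{2.8}$$

Taking expectations for $k=1,\dots,n$ proves unbiasedness and (2.5).

Since $\rho\le\kappa^2$ and $m\ge1$,

$$m\{(1+\rho/m)^n-1\}\le n\rho(1+\rho/m)^{n-1}\le n(\kappa^2+\kappa^4)(1+\kappa^2/m)^{n-2},$$

which implies (1.2) because $\kappa\ge1$. Finally, $\rho\le\kappa/4$, so the bound (2.5) is at most $\epsilon\alpha^2$ whenever $m\ge n\kappa/\{4\log(1+\epsilon)\}$. ∎

## 3. The variance of SISR with truncation and tilting for heavy-tailed random walks

Let $X,X_1,X_2,\dots$ be i.i.d. with tail $\bar F(x)=P\{X>x\}=e^{-\Psi(x)}$ and density $f=\Psi'e^{-\Psi}$, where $\Psi'(x)\to0$ as $x\to\infty$. Let $S_n=X_1+\dots+X_n$. For $b>0$, choose a truncation level $c_b>1$ such that $c_b\to\infty$ as $b\to\infty$. In [5, Section 3.1], SISR is used to estimate the probability of

$$A_1=\Big\{S_n\ge b,\ \max_{k\le n}X_k\le c_b\Big\}.$$

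Fix $0<\lambda<1$. Put $\theta=\Psi(b)/b$, $\pi_b=\int_1^{c_b}x^{-2}dx\le1$ and

$$q(x)=\lambda f(x)+\frac{1-\lambda}{\pi_bx^2}\,\mathbf I_{\{1\le x\le c_b\}},\qquad w(x)=\frac{e^{\theta x}f(x)}{q(x)}\,\mathbf I_{\{x\le c_b\}},$$

with $w=0$ where $q=0$. Run $n$ stages of SISR with $q_k=q$, $w_0=1$ and $w_k(\mathbf x_k)=w(x_k)$, and then resample once more. Let $S_n^{(j)}$ be the sums of the resulting paths, and let $W_k=\bar w_0\cdots\bar w_k$. The estimate of $P(A_1)$ is

$$\hat p_1=W_n\,m^{-1}\sum_{j=1}^m e^{-\theta S_n^{(j)}}\,\mathbf I_{\{S_n^{(j)}\ge b\}}.$$

No lower bound of the form (1.1) is assumed here. Instead we use the independence of the $\bar w_k$, as is done in [5].

**Theorem 2** ([5, Theorem 2]). *Let $\zeta=\int wq\,dx$. Suppose that, as $b\to\infty$, either*

$$\text{(C)}\quad\int_1^{c_b}x^2e^{2\theta x}f^2(x)\,dx=O(1)\qquad\text{or}\qquad\text{(C}'\text{)}\quad\int_{-\infty}^{c_b}e^{2\theta x}f(x)\,dx=O(1).$$

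*Then $\hat p_1$ is unbiased, and there is a constant $K$ such that, for all large $b$ and all $m,n\ge1$,*

$$\mathrm{Var}^*(\hat p_1)\le\frac{Kn}{m}\,e^{Kn/m}\,\zeta^{2n}\,\bar F^2(b). \tag{3.1}$$

*Proof.* We first check that $D=\zeta^{-2}\int w^2q\,dx\ge1$ is bounded for large $b$, by the calculation of [5, Lemma 3]. We have $\zeta\ge P\{0\le X\le c_b\}\to P\{X\ge0\}>0$. Bounding $q$ below by one or the other of its components shows that $\int w^2q\,dx$ is at most each of

$$\frac1\lambda\int_{-\infty}^{c_b}e^{2\theta x}f(x)\,dx\qquad\text{and}\qquad\frac{e^{2\theta}}\lambda+\frac1{1-\lambda}\int_1^{c_b}x^2e^{2\theta x}f^2(x)\,dx.$$

Since $\theta\to0$, either condition gives $D=O(1)$.

Let $v_k(\mathbf x_k)=e^{-\theta(x_1+\dots+x_k)}P(A_1\mid\mathbf X_k=\mathbf x_k)$. Then $v_n\le e^{-\theta b}=\bar F(b)$ and

$$v_{k-1}(\mathbf x)=\int v_k(\mathbf x,z)\,w(z)q(z)\,dz. \tag{3.2}$$

Hence $v_k\le\zeta^{n-k}\bar F(b)$ by backward induction.

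Regard the last resampling as stage $n+1$, in which the appended coordinate is ignored. Put $r_k=w_kv_k$ for $0\le k\le n$, and $r_{n+1}=v_n$. By (3.2), these functions satisfy (2.1). Lemma 1 therefore shows that $L_0=P(A_1)$ and $L_k=W_{k-1}\bar r_k$, $1\le k\le n+1$, form a martingale. Its last term is $\hat p_1$, because no surviving path has an increment above $c_b$ when $W_n>0$.

Since $\bar r_k$ is a conditionally i.i.d. average, the bound on $v_k$ gives, for $1\le k\le n+1$,

$$\mathrm{Var}^*(L_k\mid\mathcal F_{k-1})\le\frac{W_{k-1}^2}{m}\,E^*\{r_k^2(\mathbf X_k^{(1)})\mid\mathcal F_{k-1}\}\le\frac Dm\,W_{k-1}^2\,\zeta^{2(n-k+1)}\bar F^2(b).$$

New increments are drawn from $q$ independently of the past, so $\bar w_1,\dots,\bar w_n$ are independent, each with second moment $\zeta^2\{1+(D-1)/m\}$. Thus $E^*W_{k-1}^2\le\{\zeta^2(1+D/m)\}^{k-1}$. Adding the variances of the martingale increments yields

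$$\mathrm{Var}^*(\hat p_1)\le\zeta^{2n}\bar F^2(b)\sum_{k=1}^{n+1}\frac Dm\Big(1+\frac Dm\Big)^{k-1}\le\frac{2Dn}{m}\,e^{Dn/m}\,\zeta^{2n}\bar F^2(b).$$

This proves (3.1) for any $K$ that bounds $2D$ for all large $b$. ∎

## 4. Example and discussion

### 4.1. Equality in the variance bound

**Example 1.** Fix $n\ge1$, $\kappa\ge1$ and $0<\alpha<1$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and uniform on $\{1,\kappa\}$, and let $B$ be an independent Bernoulli variable with mean $\alpha$. Take $Y_k=\xi_k$ for $k<n$, $Y_n=(\xi_n,B)$ and $A=\{B=1\}$. Then $h_k=\alpha$ for $k<n$, and $h_n=B$. Put

$$g_0=\frac{\alpha(1+\kappa)}{2\kappa},\qquad g_k=\frac{h_k}{\xi_k}\quad(1\le k\le n).$$

Condition (1.1) holds with $c=1$ and $c'=\kappa$, and $w_0=1$.

Whichever path is being extended, $r_k=\xi_k$ equals 1 with probability $\kappa/(1+\kappa)$ under (2.3), and equals $\kappa$ otherwise. Its mean is $\mu=2\kappa/(1+\kappa)$ and its second moment is $\kappa=(1+\rho)\mu^2$. Hence equality holds in (2.8), and therefore in (2.5), for every $m$.

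It follows that (2.5) is the best bound obtainable from (1.1) alone. In this example $\mathrm{Var}^*(\hat\alpha)\le\epsilon\alpha^2$ forces $m\ge n\rho/\epsilon$. Since $\rho\ge\kappa/16$ for $\kappa\ge2$, the order $n\kappa$ in Theorem 1 cannot be lowered for this estimate in that range.

### 4.2. Related works and discussion

The ingredients of Section 2 are known. Treating resampling and importance sampling as one conditionally i.i.d. draw is standard for Feynman–Kac particle systems, as is the martingale $L_k$; see [7, Chapters 7 and 9]. Up to scaling, $L_k$ is also the martingale of [5, 6] observed at every second step. Procedures of the form (2.3) are studied as twisted or auxiliary particle filters by Guarniero, Johansen and Lee [10].

The proof of (2.7) is classical, and its first step is the variance inequality of Bhatia and Davis [3]. The constant $1+\rho$ occurs in bounds on the effective sample size of a single vector of weights, due to Gandy and Lau [8] and Ahmadi *et al.* [1]. Sherlock, Golightly and Lee [11] bound a second moment one stage at a time for a different estimate, which uses a random number of simulations. Golowich *et al.* [9] use a condition of the form (1.1) to bound the total variation error of a sampled path.

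The saving in Section 2 comes from the choice of the quantity that is propagated. In [5], the martingale increments are bounded in terms of $\bar w_1\cdots\bar w_k$. This product is not in general a martingale, and its second moment requires a separate lemma. The approach of [12], developed under uniform mixing and bounded weight ratios, is the closest to ours. It also needs no genealogies, but it controls the error at one horizon through the second moments of the normalizing-constant estimates at the earlier horizons. The approach of [4] first establishes an exact expansion of the second moment over all coalescence patterns and then bounds its terms. Andrieu, Lee and Vihola [2] obtain related estimates from a particle system with two prescribed paths. These works treat more general models or other questions, and Theorem 1 does not replace them.

In (2.6), each increment is compared with the current value of the martingale itself. The product of weights cancels, and (2.8) involves only $L_{k-1}$ and $L_k$. The offspring counts, their correlations, the pairs of paths and the auxiliary moment estimate all drop out. The only inequality left in the proof of (2.5) is (2.7), which is why the resulting bound can be attained.
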